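\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\sD}{\mathsf D}
\newcommand{\sW}{\mathsf W}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\jx}{\langle x\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

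\title{Concavity at Infinity and the Convergence of Grid Equilibria\\
for Time-Inconsistent Controlled Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Desmettre proved that sample-and-hold Markov equilibria converge at first order to a given smooth equilibrium of a uniformly elliptic time-inconsistent control problem. One hypothesis is that the Hamiltonian is strongly concave uniformly in the state. We keep all the other hypotheses and let the concavity constant decay like $|x|^{-\gamma}$. We construct problems with bounded smooth data whose equilibria on fine grids are unique and miss the given equilibrium from every initial point. This happens for every $\gamma>2$ with uncontrolled volatility, and for every $\gamma>1$ with an arbitrarily weak control of one correlation. In an example with $\gamma=2$, the decision rules at time $t$ converge with exact order $\min\{1,e^{\pi-2(T-t)}\}$. Both thresholds are sharp within a class containing the examples: drift and covariance depend on the action only, the covariance is equal or close to the identity, and the criterion is a smooth function of the initial data and finitely many expected running payoffs. In this class we prove local $L^2$ convergence, at first order below the threshold and at some positive order at the threshold.
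\end{abstract}

\section{Introduction}

\subsection{Motivation and the role of uniform concavity}

Bj\"ork, Khapko and Murgoci (BKM) \cite{BKM} motivate their continuous-time equilibria by games in which a new self acts at each date of a fine grid. Desmettre \cite{Des} has made this passage rigorous. Under hypotheses H1--H9 of that paper, the game with mesh $h$ has a unique Markov equilibrium for small $h$, and its policies, continuations and values are within $O(h)$ of a given continuous equilibrium. The hypotheses require a compact convex action set, bounded smooth data, uniform ellipticity, a uniform grid, and a verified smooth equilibrium with interior controls. Hypothesis H7 also requires
\[
 -D_{aa}^2\cH(t,x,a)\ge\lambda_HI
\]
for the reduced Hamiltonian, with one constant $\lambda_H>0$ on the whole state space.

The uniformity looks like a convenience. The state has Gaussian tails, so one might expect concavity on compact sets to give convergence on compact sets. In time-consistent control, sample-and-hold values converge with no concavity at all \cite{Krylov}.

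We show that this expectation is false. A self with a weakly concave Hamiltonian reacts strongly to small changes in the behavior of later selves. Far from the origin, the discretization error is therefore amplified until actions are wrong by an amount of order one. The region where this has happened then moves inward as a front. If the local concavity constant is $\lambda(x)$, the front in our examples has speed of order $\lambda^{-1/2}$ with uncontrolled volatility and of order $\lambda^{-1}$ with controlled volatility. Convergence fails when the front can arrive from infinity in finite time.

\subsection{Earlier work and contributions}

For $\lambda(x)\asymp|x|^{-\gamma}$, our results are as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & first order & some positive order & convergence can fail\\
\midrule
uncontrolled volatility & $\gamma<2$ & $\gamma=2$ & $\gamma>2$\\
controlled volatility & $\gamma<1$ & $\gamma=1$ & $\gamma>1$\\
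\bottomrule
\end{tabular}
\end{center}
The last column is Theorem~\ref{thm:fail}, whose examples satisfy every hypothesis of \cite{Des} except the uniformity in H7. The other two columns are Theorem~\ref{thm:conv}. They hold in $L^2_{\rm loc}$ for the class of Section~\ref{subsec:class}, with covariance equal to the identity in the first row and close to it in the second. Theorem~\ref{thm:order} computes the order in an example with $\gamma=2$. It is one up to the horizon $\pi/2$ and then decreases exponentially.

Besides \cite{Des}, the closest work on approximation is the following. L\"u, Ma and Wang \cite{LMW} treat non-exponential discounting. They prove convergence of approximations with Poisson decision times when, among other conditions, the optimal coefficients are Lipschitz in the derivatives of the value, uniformly in the state. They also give smooth models with several classical solutions. For finite-state chains, Dong, Wang and Zhou \cite{DWZ} bound the continuous-time incentive to deviate from a discrete equilibrium. For time-inconsistent stopping, Bayraktar, Wang and Zhou \cite{BWZ} show that optimal equilibrium values on binomial trees can miss the continuous value. We know of no earlier threshold for the decay of concavity, and of no earlier grid game whose order of convergence depends on the horizon.

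Several ideas come from elsewhere. Our first recursion is a discrete Fisher--KPP equation with an unbounded growth rate. The exponent $2$ is the classical explosion threshold for branching Brownian motion with branching rate $|x|^\gamma$ \cite{IM}; see \cite{BBHH} for the quadratic case. Optimizing over paths subject to a saturation constraint is the method of Freidlin \cite{Freidlin}; see also \cite{BBHHR}. Our correlation control is modeled on the hedging demand of Basak and Chabakauri \cite{BC}, through which a covariance in the criterion changes the drift seen by a continuation function. The convergence proof uses the cancellation found in \cite{Des}, that reoptimization has no first-order effect on the current self's objective. We combine a nonlinear form of it with weighted energy estimates of Aronson type \cite{Aronson}. No theorem from these works is needed in the proofs.

\section{The equilibrium problems and the main results}

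\subsection{The continuous problem and standing assumptions}
\label{subsec:class}

Fix $T>0$ and a compact convex subset $A$ of a Euclidean space. The state in $\R^d$ and the criterion to be maximized are
\begin{equation}
\label{eq:class}
 \dd X_s=b(a_s)\dd s+\sigma(a_s)\dd W_s,\qquad
 J(t,x;a)=\Psi\Bigl(t,x,\E_{t,x}\int_t^Tr(s,X_s,a_s)\dd s\Bigr).
\end{equation}
The running payoff $r$ has finitely many components. Put $c=\sigma\sigma^\top$, $L^a=b(a)\cdot\nabla+\frac12\operatorname{tr}(c(a)D^2)$ and $\jx=(1+|x|^2)^{1/2}$.

\begin{assumption}[A1: data]
\label{A1}
For actions in a neighborhood of $A$, the functions $b,\sigma,r,\Psi$ are of class $C_b^\infty$, and $c$ is positive definite.
\end{assumption}

\begin{assumption}[A2: classical equilibrium]
\label{A2}
There are $u\in C_b^\infty([0,T]\times\R^d)$ with $u(T,\cdot)=0$ and a Lipschitz feedback $\widehat\alpha$ with the following property. If
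\[
 R(t,x,a)=(\partial_t+L^a)u(t,x)+r(t,x,a),\qquad
 w=D_u\Psi(t,x,u(t,x)),\qquad \cH=w\cdot R,
\]
then $R(t,x,\widehat\alpha(t,x))=0$ and $\widehat\alpha(t,x)$ maximizes $\cH(t,x,\cdot)$ over $A$.
\end{assumption}

\begin{assumption}[A3: decay of concavity]
\label{A3}
There are $\gamma\ge0$ and $\lambda_0>0$ such that $-D^2_{aa}\cH(t,x,a)\ge\lambda_0\jx^{-\gamma}I$ on $[0,T]\times\R^d\times A$.
\end{assumption}

The equilibrium value is $V(t,x)=\Psi(t,x,u(t,x))$.

\begin{remark}[Reduction to the criterion of \cite{Des}]
\label{rem:embed}
Add coordinates $\dd X'=r\dd s+\dd W'$ and $\dd X''=\dd s+\dd W''$, driven by new independent Brownian motions. For $\mathbf X=(X,X',X'')$ we have $J=G(\mathbf x,\E[\mathbf X_T])$, where
\[
 G(\mathbf x,\mathbf m)=\Psi(T-m''+x'',\,x,\,m'-x')
\]
and $\Psi$ is extended in time as a $C_b^\infty$ function. This is the criterion of \cite{Des} with $F=0$. The enlarged diffusion is uniformly elliptic with bounded smooth coefficients, and its reduced Hamiltonian is $\cH$.
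\end{remark}

\subsection{The sample-and-hold game}

Let $h=T/N$. We count steps backwards, so that $t_n=T-nh$. Write $P^a$ for the transition operator over one step with the action $a$ held fixed. A \emph{grid equilibrium} is a sequence of Borel rules $\alpha_0,\dots,\alpha_{N-1}$ satisfying, with $u_0=0$,
\begin{equation}
\label{eq:grid}
\begin{gathered}
 \Phi_n(x,a)=P^au_n(x)+\E^a_{t_{n+1},x}\int_{t_{n+1}}^{t_n}r(s,X_s,a)\dd s,\\
 \alpha_n(x)\in\operatorname*{arg\,max}_{a\in A}\Psi(t_{n+1},x,\Phi_n(x,a)),\qquad
 u_{n+1}(x)=\Phi_n(x,\alpha_n(x)).
\end{gathered}
\end{equation}
Grid equilibria exist by measurable selection, since $\Phi_n$ is continuous. If all maximizers are unique, backward induction shows that \eqref{eq:grid} also gives the only Markov subgame-perfect equilibrium of the enlarged problem in Remark~\ref{rem:embed}. For $t\in[t_{n+1},t_n)$, set
\[
 \alpha^h(t,\cdot)=\alpha_n,\qquad u^h(t,\cdot)=u_{n+1},\qquad
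 V^h(t,x)=\Psi(t_{n+1},x,u_{n+1}(x)).
\]
Throughout, $P_s=e^{s\Delta/2}$ is the heat semigroup, $P=P_h$, and $\ell=\log(1/h)$.

\subsection{A family of examples}

\begin{example}
\label{ex}
Let $\gamma>0$, $0\le\eps\le\frac14$ and $M\ge1$, and put $\lambda(y)=(1+y^2/2)^{-\gamma/2}$. The action is $a=(a_1,a_2)\in[-1,1]^2$, and the state $X=(Y,Z)$ follows
\[
 \dd Y=\dd W^1,\qquad \dd Z=\eps a_2\dd W^1+\sqrt{1-\eps^2a_2^2}\dd W^2 .
\]
Thus $Y$ and $Z$ are Brownian motions with controlled correlation $\eps a_2$. The self at $(t,y,z)$ maximizes
\begin{equation}
\label{eq:J}
\begin{aligned}
 J={}&\frac12\Bigl(\E\int_t^Ta_1(s)\dd s\Bigr)^2+\E\int_t^T(s-t)a_1(s)\dd s\\
 &+\E\int_t^T\Bigl(e^{(s-t)/2}\sin(Z_s-z)-\frac{\lambda(y)}2-M(s-t)\Bigr)|a(s)|^2\dd s .
\end{aligned}
\end{equation}
\end{example}

This has the form \eqref{eq:class} with
\[
 r=\bigl(a_1,\ sa_1,\ |a|^2,\ s|a|^2,\ e^{s/2}|a|^2\cos z,\ e^{s/2}|a|^2\sin z\bigr).
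\]
We make $\Psi$ bounded by a cutoff outside a compact neighborhood of the attainable values of its last argument. Assumptions A1--A3 hold with
\[
 \widehat\alpha=0,\qquad u=0,\qquad V=0,\qquad \cH=-\tfrac12\lambda(y)|a|^2 .
\]
A deviation from $\widehat\alpha$ of duration $\vartheta$ earns at most $C\vartheta^{3/2}$, so $\widehat\alpha$ is a BKM weak equilibrium. It is smooth and interior. Hence the enlarged problem satisfies H1--H6, H8 and H9 of \cite{Des}, and it satisfies H7 on every compact set. For $\eps=0$, its volatility is uncontrolled.

Let $Q^h$ be the third component of $u^h$. It equals $\E\int|a(s)-\widehat\alpha|^2\dd s$ along the grid equilibrium, from the current grid date to $T$.

\subsection{Main theorems}

\begin{theorem}[Failure of convergence]
\label{thm:fail}
For all $T,\gamma>0$ there is $\eps_0>0$ with the following properties. If $0\le\eps\le\eps_0$ and $M\ge1$, then for all small $h$ Example~\ref{ex} has a unique grid equilibrium, and it depends on $y$ only. Suppose in addition that
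\[
 \text{either}\quad \gamma>2\text{ and }\eps=0,\qquad
 \text{or}\quad \gamma>1\text{ and }\eps>0 .
\]
Then
\begin{equation}
\label{eq:fail}
 \liminf_{h\to0}Q^h(t,y)>0\qquad\text{for every }t<T\text{ and }y\in\R,
\end{equation}
and no subsequence of $\alpha^h$ converges to $\widehat\alpha$ in $L^2_{\rm loc}$. For any given $(t,y)$ with $t<T$, all sufficiently large $M$ give $\limsup_{h\to0}V^h(t,y)\le-1$, whereas $V=0$.
\end{theorem}

\begin{theorem}[Exact order at the threshold]
\label{thm:order}
In Example~\ref{ex}, let $\gamma=2$, $\eps=0$ and $M=1$. For every $t<T$ and $y\in\R$,
\[
 \lim_{h\to0}\frac{\log|\alpha^h(t,y)-\widehat\alpha(t,y)|}{\log h}
 =\min\bigl\{1,\,e^{\pi-2(T-t)}\bigr\}.
\]
\end{theorem}

\begin{theorem}[Convergence up to the threshold]
\label{thm:conv}
There is $\bar\eps(d)>0$, depending only on the dimension, with the following property. Assume A1--A3 and $\sup_A|c-I|\le\bar\eps(d)$. Put $\gamma_*=2$ if $c\equiv I$ and $\gamma_*=1$ otherwise, and suppose $\gamma\le\gamma_*$. Then there is $\theta>0$ such that, for every ball $B$, all small $h$ and every grid equilibrium,
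\[
 \bigl\||\alpha^h-\widehat\alpha|+|u^h-u|+|V^h-V|\bigr\|_{L^2([0,T]\times B)}\le C_Bh^\theta .
\]
If $\gamma<\gamma_*$, this holds with $\theta=1$.
\end{theorem}

\begin{remark}[Interpretation and scope]
For $1<\gamma<2$, Example~\ref{ex} converges at first order when $\eps=0$ and fails to converge to $\widehat\alpha$ for every small $\eps>0$. An arbitrarily weak control of the covariance thus changes the limiting behavior of the game.

Dividing \eqref{eq:J} by $\lambda(y)$ changes no self's preferences. It restores H7 with $\lambda_H=1$, while $G$ and its derivatives now grow at most like $|y|^\gamma$. So the examples also show that the boundedness of payoffs in \cite{Des} cannot be replaced by growth of any order $\gamma>1$ in the reference state.

Theorem~\ref{thm:conv} shows that the exponents in Theorem~\ref{thm:fail} cannot be lowered within our class. It does not contain the theorem of \cite{Des}, which has more general data and stronger norms. We do not determine the best order for controlled volatility at $\gamma=1$.
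\end{remark}

\section{Exact recursions and lower bounds for the examples}

We first split the one-step problem of Example~\ref{ex} into two scalar problems. The first action amplifies the discretization error. The second carries an error of order one towards the origin.

\subsection{The one-step objective}

Suppose that $\alpha_0,\dots,\alpha_{n-1}$ depend on $y$ only. Then so do
\[
 m_n(y)=\E_{t_n,y}\int_{t_n}^Ta_1(s)\dd s,\qquad
 U_n(y)=\E_{t_n,y,z}\int_{t_n}^Te^{(s-t_n)/2+i(Z_s-z)}|a(s)|^2\dd s .
\]
Since $U_n$ is bounded, $PU_n$ extends to an entire function. Hold $a$ for one step. Integrating out $W^2$ and completing the square gives
\[
 e^{h/2}\E\bigl[e^{i(Z_h-Z_0)}U_n(y+W_h^1)\bigr]
 =e^{\eps^2a_2^2h/2}\E\bigl[e^{i\eps a_2W^1_h}U_n(y+W^1_h)\bigr]
 =PU_n(y+i\eps ha_2).
\]
Also $\E e^{s/2+i(Z_s-Z_0)}=1$, so
\begin{equation}
\label{eq:U}
 U_{n+1}(y)=PU_n\bigl(y+i\eps h\alpha_{n,2}(y)\bigr)+h|\alpha_n(y)|^2 .
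\end{equation}
The current action does not affect $Y$, and hence does not affect later actions. Up to a term independent of $a$, the one-step objective is therefore
\begin{equation}
\label{eq:split}
 h\Bigl[a_1\bigl(Pm_n+\tfrac h2\bigr)-\tfrac12\bigl(\lambda+(M-1)h\bigr)a_1^2\Bigr]
 +\Bigl[\Im PU_n(y+i\eps ha_2)-\tfrac h2(\lambda+Mh)a_2^2\Bigr].
\end{equation}
Put $\mu_h=(\lambda+(M-1)h)^{-1}$. Starting from $m_0=0$, the first bracket gives $m_n\ge0$ and
\begin{equation}
\label{eq:kpp}
 \alpha_{n,1}=\min\bigl\{1,\mu_h(Pm_n+h/2)\bigr\},\qquad m_{n+1}=Pm_n+h\alpha_{n,1}.
\end{equation}
For small $h$ we have $\mu_h\ge\frac12$, and thus $m_n\ge nh^2/4$. The next lemma treats the second bracket. It is proved in Appendix~\ref{app:corr}.

\begin{lemma}[The correlation control]
\label{lem:corr}
There are $\eps_0>0$ and $C<\infty$, depending only on $T$ and $\gamma$, such that the following holds for $0\le\eps\le\eps_0$, $M\ge1$ and all small $h$. The maximizer in \eqref{eq:split} is unique at every step, so the grid equilibrium is unique and depends on $y$ only. Let $v_n=P\Re U_n$, and let $a_n^*$ be the projection of $\eps v_n'/\lambda$ onto $[-1,1]$. Then
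\begin{gather}
\label{eq:v-super}
 v_{n+1}\ge Pv_n+hP|\alpha_n|^2-h/40,\\
\label{eq:v-reg}
 |v_n''|\le C\ell,\qquad |v_{n+1}'-v_n'|\le C\sqrt h\,\ell,\qquad
 \lambda|\alpha_{n,2}-a_n^*|^2\le2\sqrt h .
\end{gather}
\end{lemma}

\subsection{Growth along a path}

We bound $m_n$ from below by a bump that moves along a prescribed path. For $\kappa\in\R$, put
\[
 \chi_\kappa(y)=e^{-\kappa y-\pi|\kappa|/2}\cos(y)\,\one_{\{|y|<\pi/2\}}\in[0,1].
\]

\begin{lemma}[Path estimate]
\label{lem:path}
Fix $q\ge1$. Let $0<\tau_0<\tau_1\le T$ be multiples of $h$, and let $\xi\in C^{1,1}([\tau_0,\tau_1])$ satisfy $|\xi|+|\dot\xi|+|\ddot\xi|\le\ell^q$. Put
\[
 \nu(\tau)=\min_{|y-\xi(\tau)|\le2}\frac1{\lambda(y)},\qquad
 \cI(\tau)=\int_\tau^{\tau_1}\Bigl(\nu-\tfrac12\dot\xi^2-\tfrac12-\pi|\ddot\xi|\Bigr)\dd s .
\]
If $h$ is small, depending only on $q,\gamma,M,T$, then
\begin{equation}
\label{eq:path}
 m_{\tau_1/h}(y)\ge\frac12\min\Bigl\{\frac{\tau_0h}4e^{\cI(\tau_0)},\
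 \min_{\tau_0\le\tau\le\tau_1}\frac{e^{\cI(\tau)}}{\nu(\tau)}\Bigr\}\,
 \chi_{\dot\xi(\tau_1)}\bigl(y-\xi(\tau_1)\bigr).
\end{equation}
\end{lemma}

The first term in the minimum describes linear growth of the initial error. The second accounts for the bound $a_1\le1$.

\begin{proof}
The cosine is an eigenfunction of Brownian motion killed outside $(-\pi/2,\pi/2)$, so $P\chi_0\ge e^{-h/2}\chi_0$. Completing the square, and comparing exponents on $|y|<\pi/2$, we obtain
\begin{equation}
\label{eq:chi}
 P\chi_\kappa\ge e^{-h(1+\kappa^2)/2}\chi_\kappa(\cdot-\kappa h),\qquad
 \chi_\kappa\ge e^{-\pi|\kappa-\kappa'|}\chi_{\kappa'}.
\end{equation}
Let $\xi_n=\xi(nh)$. Put $\kappa_n=(\xi_{n+1}-\xi_n)/h$ for $nh<\tau_1$, and $\kappa_n=\dot\xi(\tau_1)$ for $nh=\tau_1$. Let $\nu_n$ be the minimum of $\mu_h$ on $[\xi_n-2,\xi_n+2]$.

Suppose $m_n\ge\beta_n\chi_{\kappa_n}(\cdot-\xi_n)$. At $nh=\tau_0$ this holds with $\beta_n=\tau_0h/4$. By \eqref{eq:chi},
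\[
 Pm_n\ge\psi:=\min\{\beta_n,\nu_{n+1}^{-1}\}\,e^{-h(1+\kappa_n^2)/2}\chi_{\kappa_n}(\cdot-\xi_{n+1}).
\]
Since $\nu_{n+1}\psi\le1$, the recursion \eqref{eq:kpp} gives $m_{n+1}\ge(1+h\nu_{n+1})\psi$. We may therefore take
\[
 \beta_{n+1}=\min\{\beta_n,\nu_{n+1}^{-1}\}\,g_n,\qquad
 g_n=(1+h\nu_{n+1})\,e^{-h(1+\kappa_n^2)/2-\pi|\kappa_{n+1}-\kappa_n|}.
\]
Jensen's inequality bounds $\sum h\kappa_n^2$ by $\int\dot\xi^2$, and the mean value theorem bounds $\sum|\kappa_{n+1}-\kappa_n|$ by $\int|\ddot\xi|$. The function $\nu\ge1$ and its Lipschitz constant are bounded by a power of $\ell$, so $\nu_{n+1}=\nu(nh)+O(h\ell^C)$. Consequently
\[
 \prod_{kh\le nh<\tau_1}g_n\ge e^{\cI(kh)-o(1)}
\]
uniformly in $k$. Iterating the formula for $\beta_{n+1}$ proves \eqref{eq:path}.
\end{proof}

\subsection{A faster front under correlation control}

The first action reaches order one at distance $\ell^2$ almost immediately. The second action then takes over, since it is of order one wherever $\eps v_n'\ge\lambda$ and in turn feeds $v_n$ through \eqref{eq:v-super}.

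\begin{proposition}[Arrival from infinity]
\label{prop:front}
Let $\gamma>1$ and $0<\eps\le\eps_0$. There is $C_1$, depending only on $T,\gamma,\eps$, such that for small $h$
\[
 v_n(y)\ge\frac{nh}{40}-\ell^{-1/2}-C_1y^{1-\gamma},\qquad 0\le n\le N,\quad 0<y\le2\ell^2 .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the first action far out.}
Apply Lemma~\ref{lem:path} to a constant path $\xi\equiv y\in[\ell^2,3\ell^2]$, with $\tau_0\sim\ell^{-1/2}$ and $\tau_1=nh\ge3\ell^{-1/2}$. Here $\nu\ge\ell^2$ for small $h$. Thus $\cI\ge0$ and $\cI(\tau_0)\ge\ell^{3/2}$, and \eqref{eq:path} gives $m_n\ge\chi_0(\cdot-y)/(2\nu)$. As $\mu_h(y)\ge(1-o(1))\nu$, it follows from \eqref{eq:kpp} and \eqref{eq:chi} that
\begin{equation}
\label{eq:seed}
 \alpha_{n,1}\ge\tfrac13\quad\text{on }[\ell^2,3\ell^2]\quad\text{whenever }nh\ge3\ell^{-1/2}.
\end{equation}

\emph{Step 2: a barrier.}
Choose $C_1$ so large that $y_0:=(C_1/T)^{1/(\gamma-1)}\ge2$ and
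\[
 \eps C_1(\gamma-1)y^{-\gamma}\ge2\lambda(y)\quad(y>0),\qquad
 (C_1y^{1-\gamma})''\le\tfrac1{40}\quad(y\ge y_0-1).
\]
The last condition can be met because its left side is $O(Ty_0^{-2})$ there. For $y>0$, define
\[
 \Theta(y)=C_1y^{1-\gamma}+\ell^{-5}(y-2\ell^2)_+^3,\qquad
 \psi_n=\frac{nh-4\ell^{-1/2}}{20}-\Theta .
\]
Put $\bar v_n=v_n+nh/40$. By \eqref{eq:v-super},
\begin{equation}
\label{eq:vbar}
 \bar v_{n+1}\ge P\bar v_n+hP|\alpha_n|^2,
\end{equation}
so $\bar v_n\ge0$ on $\R$. It suffices to prove $\bar v_n\ge\psi_n$ on $(0,\infty)$. This holds for $n=0$.

\emph{Step 3: exclusion of a first crossing.}
Suppose that the inequality holds at $n$ and fails at $n+1$. Since $\Theta\to\infty$ at both ends of $(0,\infty)$, the function $\bar v_{n+1}-\psi_{n+1}$ has a negative minimum at some $y_*$. There $\psi_{n+1}(y_*)>0$. For small $h$, this forces $y_0\le y_*\le\frac52\ell^2$ and $nh\ge3\ell^{-1/2}$. In particular $\Theta''\le\frac1{20}$ on $[y_*-1,y_*+1]$. Use $\bar v_n\ge\psi_n$ on this interval and $\bar v_n\ge0$ outside it. Taylor's formula gives
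\begin{equation}
\label{eq:taylor}
 P\bar v_n(y_*)\ge\psi_n(y_*)-h/40-o(h).
\end{equation}

We claim that $|\alpha_n(y)|\ge\frac13$ for $|y-y_*|\le h^{1/4}$. If $y_*>2\ell^2$, this follows from \eqref{eq:seed}. Otherwise $\eps v_{n+1}'(y_*)=-\eps\Theta'(y_*)\ge2\lambda(y_*)$. Since $1/\lambda(y_*)$ is bounded by a power of $\ell$, \eqref{eq:v-reg} gives
\[
 \eps v_n'(y)\ge2\lambda(y_*)-Ch^{1/4}\ell\ge\lambda(y).
\]
Hence $a_n^*(y)=1$, and the last bound in \eqref{eq:v-reg} gives $\alpha_{n,2}(y)\ge1-o(1)$. This proves the claim.

Thus $P|\alpha_n|^2(y_*)\ge\frac19-o(1)$, with all error terms uniform in $n$ and $y_*$. Since $\frac19-\frac1{40}>\frac1{20}$, \eqref{eq:vbar} and \eqref{eq:taylor} yield $\bar v_{n+1}(y_*)\ge\psi_{n+1}(y_*)$, a contradiction.
\end{proof}

\section{Weighted stability}

We now work under the hypotheses of Theorem~\ref{thm:conv}. Far from the origin, the grid equilibrium need not be close to the continuous one, so we cannot linearize. Instead we derive inequalities that hold for errors of any size and estimate them in weighted norms.

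Put $\eps_c=\sup_A|c-I|$, in the operator norm, and assume $\eps_c\le\frac14$. Set
\[
 \iota=2-\gamma_*,\qquad \Lambda(x)=\min\{\jx,h^{-1/4}\}^{\gamma/\gamma_*}.
\]
Thus $\iota=0$ when $c\equiv I$, and $|\nabla\log\Lambda|\le1$. A large parameter $K\ge4$ will be fixed below. We take $h$ so small that $h\sup|b|^2\le1$ and $h^{1/4}\le1/K$; then $\sqrt h\,\Lambda\le1/K$. Constants $C_d$ depend only on $d$, constants $C$ also on the data in A1--A3, and constants $C_K$ also on $K$.

\subsection{Pointwise consequences of optimality}

Fix a grid equilibrium. With $w_n=w(t_{n+1},\cdot)$, define
\[
 e_n=u_n-u(t_n,\cdot),\quad \eta_n=\frac{e_{n+1}-Pe_n}h,\quad
 \bar\eta_n=w_n\cdot\eta_n,\quad \delta_n=|\alpha_n-\widehat\alpha(t_{n+1},\cdot)|.
\]
Here $\eta_n$ is the source of the error, and $\bar\eta_n$ is the component that matters to the current self.

We interpolate in the backward time $\tau\in[0,T]$. Let $\tilde e$ solve $\partial_\tau\tilde e=\frac12\Delta\tilde e+f$ with $\tilde e(0)=0$, where
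\[
 f(\tau)=4P_{\tau-nh}\eta_{n-1}\quad\text{for }nh\le\tau\le nh+h/4,\ 1\le n<N,
\]
and $f=0$ at other times. On these intervals $\tilde e(\tau)$ is $P_{\tau-nh}$ applied to a convex combination of $Pe_{n-1}$ and $e_n$. Hence $|\tilde e|\le C$, and
\[
 \tilde e(\tau)=P_{\tau-nh}e_n\qquad\text{for }\tau\in\mathcal J_n:=[nh+h/4,\,nh+h/2].
\]
At step $n$ and for $j=0,1,2$, put
\[
 \sD_j(x)=\frac4h\int_{\mathcal J_n}P_{2h}|D^j\tilde e(\tau)|(x)\dd\tau,\qquad
 \sW_j(x)=\frac4h\int_{\mathcal J_n}P_{2h}|w_n(x)\cdot D^j\tilde e(\tau)|(x)\dd\tau .
\]
The vector $w_n(x)$ is frozen in the second Gaussian average. Finally put $\zeta=h+\sD_0$. Then $\zeta\le C$ and $\sW_j\le C\sD_j$. We often omit the index $n$.

\begin{lemma}[One-step inequalities]
\label{lem:point}
At every step, $|e_{n+1}|\le C\zeta$ and
\begin{align}
\label{eq:eta}
 |\eta|&\le C(\delta+h+\sD_1)+C_d\eps_c\sD_2,\\
\label{eq:etabar}
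 |\bar\eta|&\le C\Bigl(\sD_1+K\Lambda\zeta+\frac{\sD_2}{K\Lambda}\Bigr)+C_d\eps_c\sW_2,\\
\label{eq:delta}
 \delta&\le C\Bigl(\Lambda^2\sW_1+\Lambda\sW_2+K\Lambda^2\zeta+\frac{\sD_1+\sD_2}K+\one_{\{\jx>h^{-1/4}\}}\Bigr).
\end{align}
\end{lemma}

Unlike \eqref{eq:eta}, the bound \eqref{eq:etabar} contains no term $\delta$. This is the cancellation due to optimality.

\begin{proof}
For $\tau\in\mathcal J_n$, we have $P^ae_n=\Pi\tilde e(\tau)$, where $\Pi$ is the Gaussian average with mean $hb(a)$ and covariance $hc(a)-(\tau-nh)I$. This covariance lies between $\frac h4I$ and $hI$. The kernel of $\Pi$ is therefore at most $C_d$ times that of $P_{2h}$. Along a curve of coefficients $(b,c)$, the derivative of $\Pi\tilde e$ is
\[
 h\,\Pi\bigl[\dot b\cdot\nabla\tilde e+\tfrac12\operatorname{tr}(\dot c\,D^2\tilde e)\bigr].
\]
Integrate from $(0,I)$ to $(b(a),c(a))$, or along a segment in $A$, and average over $\tau$. With $\Xi=\sD_1+\iota\sD_2$, this gives
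\begin{equation}
\label{eq:gauss}
\begin{gathered}
 |P^ae_n|\le C\sD_0,\qquad |(P^a-P)e_n|\le h(C\sD_1+C_d\eps_c\sD_2),\\
 |(P^a-P^{a'})e_n|\le Ch|a-a'|\,\Xi .
\end{gathered}
\end{equation}
The same bounds hold at $x$ for $w_n(x)\cdot e_n$, with $\sW_j$ in place of $\sD_j$.

Two applications of Dynkin's formula give
\begin{equation}
\label{eq:dynkin}
 \Phi_n(x,a)-u(t_{n+1},x)=P^ae_n(x)+hR(t_{n+1},x,a)+h^2\rho_n(x,a),
\end{equation}
with $|\rho_n|+|D_a\rho_n|\le C$. The right side is $O(\zeta)$ for every $a$, so $|e_{n+1}|\le C\zeta$. Now let $a=\alpha_n(x)$ and $\hat a=\widehat\alpha(t_{n+1},x)$. Since $R$ vanishes at $\hat a$, \eqref{eq:gauss} and \eqref{eq:dynkin} give \eqref{eq:eta}.

The self weakly prefers $a$ to $\hat a$. By the mean value theorem,
\[
 \tilde w\cdot\bigl(\Phi_n(x,a)-\Phi_n(x,\hat a)\bigr)\ge0
 \quad\text{for some $\tilde w$ with }|\tilde w-w_n(x)|\le C\zeta .
\]
Write $\cH=\cH(t_{n+1},x,a)\le0$. Inserting \eqref{eq:dynkin} and using A3, we find
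\begin{equation}
\label{eq:opt}
 \tfrac12\lambda_0\jx^{-\gamma}\delta^2\le|\cH|
 \le h^{-1}\bigl|w_n\cdot(P^a-P^{\hat a})e_n\bigr|+C\delta\zeta(1+\Xi).
\end{equation}

We have $\bar\eta=h^{-1}w_n\cdot(P^a-P)e_n+\cH+O(h)$. Use \eqref{eq:opt}, the second bound in \eqref{eq:gauss}, and the boundedness of $\cH$, $\delta$ and $\zeta$. This gives
\[
 |\bar\eta|\le C(\sD_1+\zeta)+C_d\eps_c\sW_2+C\min\{1,\zeta\sD_2\}.
\]
Since $\min\{1,ss'\}\le s+s'$ for $s,s'\ge0$, \eqref{eq:etabar} follows.

Where $\jx\le h^{-1/4}$, we have $\jx^\gamma=\Lambda^{\gamma_*}$. Use the third bound in \eqref{eq:gauss}, divide \eqref{eq:opt} by $\delta$ if $\delta>0$, and recall that $\delta\le C$. We get
\[
 \delta\le C\Lambda^{\gamma_*}(\sW_1+\iota\sW_2+\zeta)+C\min\{1,\Lambda^{\gamma_*}\zeta\,\Xi\}.
\]
The minimum is at most $K\Lambda^{\gamma_*}\zeta+\Xi/K$. For both values of $\gamma_*$ we have $\Lambda^{\gamma_*}\le\Lambda^2$ and $\iota\Lambda^{\gamma_*}\le\Lambda$. This proves \eqref{eq:delta}, which is trivial where $\jx>h^{-1/4}$.
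\end{proof}

\subsection{The weighted estimate}

Call a Lipschitz function $\phi$ on $[0,T]\times\R^d$ \emph{admissible} if
\[
 \phi\ge|x|,\qquad K^2(1+|\nabla\phi|^2)\le\partial_\tau\phi\le h^{-1}\quad\text{a.e.}
\]
For such a weight, define
\begin{gather*}
 \|g\|_q=\|\Lambda^qe^{-\phi}g\|_{L^2([0,T]\times\R^d)},\\
 \cB=\{\partial_\tau\phi<K^2\Lambda^2\}\cup\{\jx>h^{-1/4}\},\qquad
 \cE=h\|1\|_3+\|\one_\cB\|_3 .
\end{gather*}
On $\cB$ we will use only that errors are bounded. Quantities belonging to step $n$ are regarded as constant in $\tau\in[nh,(n+1)h)$. The following heat estimate is proved in Appendix~\ref{app:energy}.

\begin{lemma}[Weighted heat estimates]
\label{lem:energy}
Let $g$ be bounded and measurable, and let $v$ be the bounded solution of $\partial_\tau v=\frac12\Delta v+g$ with $v(0)=0$. For admissible $\phi$ and $0\le q\le2$,
\begin{gather*}
 \|D^2v\|_q\le C_d\|g\|_q,\\
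 K\|v\|_{q+1}+\|\nabla v\|_q\le C_dK^{-1}\|g\|_{q-1}+C_dK\|v\one_\cB\|_{q+1}.
\end{gather*}
\end{lemma}

\begin{proposition}[Stability without smallness of the error]
\label{prop:stab}
There is $\bar\eps(d)>0$ with the following property. If $\eps_c\le\bar\eps(d)$ and $K$ is sufficiently large in terms of the data, then
\[
 \|\delta\|_0+\|\zeta\|_0\le C_K\cE
\]
for all small $h$, every admissible $\phi$ and every grid equilibrium.
\end{proposition}

\begin{proof}
For $0\le q\le2$, the logarithm of $\Lambda^qe^{-\phi}$ is $3h^{-1/2}$-Lipschitz in space and $h^{-1}$-Lipschitz in time. Heat averages of variance at most $4h$ and time shifts of size at most $2h$ thus cost a factor $C_d$ in $\|\cdot\|_q$. In particular
\[
 \|f\|_q\le C_d\|\eta\|_q,\qquad \|\sD_j\|_q\le C_d\|D^j\tilde e\|_q .
\]
The norms $\cS:=\|\eta\|_0$ and $\|\bar\eta\|_1$ are finite, because $\eta$ is bounded for fixed $h$.

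\emph{Step 1: the full error.}
Lemma~\ref{lem:energy} with $q=0$ and $q=1$ gives
\begin{equation}
\label{eq:full}
 \|D^2\tilde e\|_0\le C_d\cS,\qquad
 K\|\tilde e\|_2+K\|\zeta\|_2+\|\nabla\tilde e\|_1\le CK^{-1}\cS+C_K\cE .
\end{equation}
By \eqref{eq:eta}, $\cS\le C\|\delta\|_0+(CK^{-1}+C_d\eps_c)\cS+C_K\cE$. For small $\bar\eps(d)$ and large $K$, we obtain
\begin{equation}
\label{eq:S}
 \cS\le C\|\delta\|_0+C_K\cE .
\end{equation}

\emph{Step 2: the component seen by the current self.}
Let $p(\tau,x)=w(T-\tau,x)\cdot\tilde e(\tau,x)$. It is bounded and solves $\partial_\tau p=\frac12\Delta p+g$ with $|g|\le|w\cdot f|+C|\tilde e|+C|\nabla\tilde e|$. Since $w$ is Lipschitz, on $[nh,nh+h/4]$ we have
\[
 |w\cdot f|\le4P_{\tau-nh}|\bar\eta_{n-1}|+C\sqrt h\,P_{2(\tau-nh)}|\eta_{n-1}| .
\]
Using $\sqrt h\,\Lambda\le1/K$ and \eqref{eq:full}, we get
\[
 \|g\|_1\le C_d\|\bar\eta\|_1+CK^{-1}\cS+C_K\cE .
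\]
For $\tau\in\mathcal J_n$, we have $|w_n(x)-w(T-\tau,x')|\le C(h+|x-x'|)$. The product rule therefore gives
\[
 \|\sW_j\|_q\le C_d\|D^jp\|_q+C\sqrt h\,\|D^j\tilde e\|_q+C\sum_{i<j}\|D^i\tilde e\|_q .
\]
Apply this with $(j,q)=(2,1)$ and $(1,2)$, and estimate $p$ by Lemma~\ref{lem:energy} with $q=1$ and $q=2$. The result is
\begin{equation}
\label{eq:W}
 \|\sW_2\|_1+\|\sW_1\|_2\le C_d\|\bar\eta\|_1+CK^{-1}\cS+C_K\cE .
\end{equation}

\emph{Step 3: closing the estimates.}
Equations \eqref{eq:etabar}, \eqref{eq:full} and \eqref{eq:W} give
\[
 \|\bar\eta\|_1\le C_d\eps_c\|\bar\eta\|_1+CK^{-1}\cS+C_K\cE .
\]
After decreasing $\bar\eps(d)$, the first term on the right is absorbed. Then \eqref{eq:delta}, \eqref{eq:full} and \eqref{eq:W} yield $\|\delta\|_0\le CK^{-1}\cS+C_K\cE$. For large $K$, this and \eqref{eq:S} imply $\cS+\|\delta\|_0\le C_K\cE$. The bound for $\zeta$ follows from \eqref{eq:full}.
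\end{proof}

\section{Proofs of the main theorems}

It remains to choose paths in Lemma~\ref{lem:path} and weights in Proposition~\ref{prop:stab}. In the first two proofs, $(t,y)$ is fixed and $n$ is determined by $t\in[t_{n+1},t_n)$. We put $\tau_1=(n+1)h$, which tends to $T-t$, and let $\tau_0\sim1/\ell$ be a multiple of $h$.

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Uniqueness is part of Lemma~\ref{lem:corr}. Write $Q_k$ for the third component of $u_k$, so that $Q^h(t,y)=Q_{n+1}(y)$.

\emph{Step 1: uncontrolled volatility.}
Let $\gamma>2$ and choose $p>2/(\gamma-2)$. Apply Lemma~\ref{lem:path} to
\[
 \xi(\tau)=y+\tau^{-p}-\tau_1^{-p}.
\]
As $\tau\downarrow0$, the rate $\nu(\tau)\asymp\tau^{-p\gamma}$ dominates both $\dot\xi^2\asymp\tau^{-2p-2}$ and $|\ddot\xi|$. Hence $\cI(\tau)\ge c_0\tau^{1-p\gamma}-C$ for some $c_0>0$. It follows that $e^{\cI}/\nu$ is bounded below, and that $\cI(\tau_0)/\ell\to\infty$ because $p\gamma>2$. Also $\dot\xi(\tau_1)$ is bounded. Thus \eqref{eq:path} gives $\liminf m_{n+1}(y)>0$. By Cauchy--Schwarz, $Q_{n+1}\ge m_{n+1}^2/T$, which proves \eqref{eq:fail}.

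\emph{Step 2: controlled correlation.}
Let $\gamma>1$ and $\eps>0$, and put $k=\lfloor n/2\rfloor$. By Proposition~\ref{prop:front}, there is a fixed unit interval, far to the right, on which $v_k\ge(T-t)/100$ for small $h$. Moreover
\[
 PQ_k\ge e^{-T/2}P|U_k|\ge e^{-T/2}|v_k|,\qquad Q_{n+1}\ge P_{(n-k)h}PQ_k .
\]
Brownian motion started at $y$ lies in that interval at time $(n-k)h$ with probability bounded below. This proves \eqref{eq:fail}.

\emph{Step 3: policies and values.}
We have $Q_N=h\sum_{k<N}P_{(N-1-k)h}|\alpha_k|^2$. The actions are bounded, so $L^2_{\rm loc}$ convergence of a subsequence of $\alpha^h$ to zero would force $Q_N(y)\to0$ along it. This contradicts \eqref{eq:fail}.

The lower bounds for $\liminf Q^h(t,y)$ in Steps 1 and 2 do not depend on $M$. Since $|a|^2\le2$, every path satisfies
\[
 \int_{t_{n+1}}^T(s-t_{n+1})|a(s)|^2\dd s\ge\frac14\Bigl(\int_{t_{n+1}}^T|a(s)|^2\dd s\Bigr)^2 .
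\]
By \eqref{eq:J} and Jensen's inequality, $V^h\le C_T-M(Q^h)^2/4$, where $C_T$ depends only on $T$. Taking $M$ large proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Here $\alpha_{n,2}=0$ and $\mu_h=1+y^2/2$. Since $m_{n+1}\le Pm_n+h$, \eqref{eq:kpp} gives
\begin{equation}
\label{eq:am}
 \min\{1,m_{n+1}/2\}\le\alpha_{n,1}\le(1+y^2/2)\,P(m_n+h/2).
\end{equation}

\emph{Step 1: lower bound on the error.}
If $T-t\le\pi/2$, the bound $m_{n+1}\ge\tau_1h/4$ suffices. Otherwise $\vartheta:=\tau_1-\tau_0>\pi/2$ for small $h$. Define the $C^{1,1}$ path
\[
 \xi_0(s)=
 \begin{cases}
 2\cos s,&0\le s\le\pi/4,\\
 \sqrt2\,e^{\pi/4-s},&\pi/4\le s\le\vartheta-\pi/4,\\
 2e^{\pi/2-\vartheta}\sin(\vartheta-s),&\vartheta-\pi/4\le s\le\vartheta,
 \end{cases}
\]
and put $\Sigma(s)=1+\frac12\int_0^s(\dot\xi_0^2-\xi_0^2)$. On the first piece $\Sigma=1-\sin2s$. On the second $\Sigma=0$. On the third, $\Sigma$ increases to $\Sigma(\vartheta)=e^{\pi-2\vartheta}$. In particular $\Sigma\ge0$.

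Apply Lemma~\ref{lem:path} to $\xi(\tau)=y+\sqrt\ell\,\xi_0(\tau-\tau_0)$. Then $\nu=\frac12\ell\xi_0^2+O(\sqrt\ell)$, so
\[
 \cI(\tau)=\ell\bigl(\Sigma(\tau-\tau_0)-\Sigma(\vartheta)\bigr)+O(\sqrt\ell).
\]
Since $\Sigma(0)=1$ and $\Sigma\ge0$, both terms in the minimum in \eqref{eq:path} are at least $e^{-\ell\Sigma(\vartheta)-O(\sqrt\ell)}$. Also $\chi_{\dot\xi(\tau_1)}(0)=e^{-O(\sqrt\ell)}$. Therefore $m_{n+1}(y)\ge h^{\exp(\pi-2(T-t))+o(1)}$, and \eqref{eq:am} transfers this bound to $\alpha_{n,1}(y)$.

\emph{Step 2: Gaussian upper bounds.}
Put $\tilde m_j=(m_j+h/2)/(T+1)$. Then
\[
 \tilde m_j\le1,\qquad \tilde m_0\le h,\qquad \tilde m_{j+1}\le e^{h+hy^2/2}P\tilde m_j .
\]
Suppose $\tilde m_j\le e^{-\beta+ky^2/2}$ on $\R$, with $0\le kh<1$. A Gaussian integral gives the same bound at step $j+1$, with parameters
\begin{equation}
\label{eq:riccati}
 k'=h+\frac k{1-kh},\qquad \beta'=\beta-h+\tfrac12\log(1-kh).
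\end{equation}
For bounded $k$, this reads $k'=k+h(1+k^2)+O(h^2)$ and $\beta'=\beta-O(h)$. Start from $(\beta,k)=(\ell,0)$. Up to any fixed time below $\pi/2$, we get $k=\tan(jh)+O(h)$ and $\beta=\ell-O(1)$. With \eqref{eq:am}, this proves $\alpha_{n,1}(y)\le Ch$ when $T-t<\pi/2$.

\emph{Step 3: longer horizons.}
Let $T-t\ge\pi/2$ and fix $0<\varsigma<\pi/4$. Run \eqref{eq:riccati} until the last step with $k\le1$, which occurs at time $\pi/4+O(h)$, and then replace $k$ by $1$. After each further step, raise the bound to the power $1/k'$. This is allowed because $\tilde m_j\le1$ and $k'\ge1$. It resets $k$ to $1$ and replaces $\beta$ by
\[
 \frac{\beta-O(h)}{1+2h+O(h^2)}.
\]
Continue in this way until time $T-t-\pi/4+\varsigma+O(h)$. At that time
\[
 \beta\ge\ell\,e^{\pi-2(T-t)-2\varsigma}-C.
\]
For the remaining time $\pi/4-\varsigma+O(h)$, use \eqref{eq:riccati} alone. Then $k$ follows $\tan(\pi/4+\cdot)$ and stays bounded, while $\beta$ changes by a bounded amount. By \eqref{eq:am},
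\[
 \alpha_{n,1}(y)\le C_\varsigma\,h^{\exp(\pi-2(T-t)-2\varsigma)}.
\]
Letting $\varsigma\downarrow0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Fix $K$ as in Proposition~\ref{prop:stab}. We have $|e_{n+1}|\le C\zeta$, and $\widehat\alpha,u,\Psi$ are Lipschitz. It therefore suffices to bound $\delta+\zeta$ in $L^2([0,T]\times B)$. Every admissible weight satisfies $\|1\|_3\le C$.

\emph{Step 1: below the threshold.}
Let $\gamma<\gamma_*$ and $\beta=(8K^2(1+T)^2)^{-1}$. Choose $K_1\ge3K^2$ such that $\beta|x|^2+K_1\ge K^2\jx^{2\gamma/\gamma_*}$ for all $x$. Put
\[
 \phi=\beta(1+\tau)\min\{|x|,h^{-1/5}\}^2+|x|+K_1\tau .
\]
On $|x|<h^{-1/5}$, we have $K^2(1+|\nabla\phi|^2)\le3K^2+\beta|x|^2\le\partial_\tau\phi$. Elsewhere $|\nabla\phi|=1$. So $\phi$ is admissible for small $h$, and $\cB\subset\{|x|\ge h^{-1/5}\}$. Hence
\[
 \cE\le Ch+C\exp(-\beta h^{-2/5})\le C_Kh.
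\]
Since $\phi$ is bounded on $[0,T]\times B$ uniformly in $h$, Proposition~\ref{prop:stab} gives the rate $h$.

\emph{Step 2: at the threshold.}
Let $\gamma=\gamma_*$. We use a weight that follows the incoming front:
\[
 \varrho(\tau)=\ell e^{-8K^2\tau},\qquad
 \phi=\ell-\bigl(\varrho(\tau)-|x|^2\bigr)_++|x|+3K^2\tau .
\]
Where $|x|^2<\varrho$, we have $\partial_\tau\phi=K^2(8\varrho+3)$, which dominates both $K^2(1+|\nabla\phi|^2)$ and $K^2\jx^2$. Where $|x|^2>\varrho$, we have $\partial_\tau\phi=3K^2$ and $|\nabla\phi|=1$. So $\phi$ is admissible for small $h$, and $\cB\subset\{|x|^2\ge\varrho\}$. On this set $e^{-\phi}\le he^{-|x|}$, which gives $\cE\le Ch$.

On $[0,T]\times B$, we have $\phi\le\ell-\varrho(T)+C_B$. Proposition~\ref{prop:stab} now gives the bound $C_Be^{-\varrho(T)}=C_Bh^\theta$, with $\theta=e^{-8K^2T}$.
\end{proof}

\appendix

\section{Proof of the estimates for the correlation control}
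\label{app:corr}

We prove Lemma~\ref{lem:corr} by induction on $n$. Constants depend only on $T$ and $\gamma$, while the required smallness of $h$ may also depend on $M$. Put $S_k=(U_{k+1}-PU_k)/h$. Suppose that, for $k<n$, the maximizers are unique, depend on $y$ only, and satisfy $|S_k|\le3$.

\paragraph{Smoothing}
We have
\begin{equation}
\label{eq:duhamel}
 PU_n=h\sum_{k<n}P_{(n-k)h}S_k .
\end{equation}
For $s\ge h$, the $j$th derivative of the heat kernel at time $s$ has $L^1$ norm at most $C_js^{-j/2}$ on every horizontal line within distance $h$ of the real axis. On this strip, therefore,
\begin{equation}
\label{eq:strip}
 |(PU_n)'|\le C,\qquad |(PU_n)''|\le C\ell,\qquad |(PU_n)'''|\le Ch^{-1/2}.
\end{equation}
The $\frac12$-H\"older seminorm of $(P_sS_k)'$ is at most $Cs^{-3/4}$. Hence $v_n'$ is bounded in $C^{1/2}(\R)$. The same bounds hold at all earlier indices.

\paragraph{Approximate optimality}
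Fix $k\le n$ and $y$, and put $\Gamma(a)=\eps av_k'-\lambda a^2/2$. Its maximizer on $[-1,1]$ is $a_k^*$. By \eqref{eq:strip}, the second bracket in \eqref{eq:split} at step $k$, divided by $h$, equals a constant plus $\Gamma(a_2)+O((M+\ell)h)$. For small $h$, every maximizer $\alpha$ of that bracket thus satisfies
\[
 \tfrac12\lambda|\alpha-a_k^*|^2\le\Gamma(a_k^*)-\Gamma(\alpha)\le\sqrt h .
\]
This is the last bound in \eqref{eq:v-reg}. Since $\lambda\le1$, it also gives
\[
 |\eps v_k'(\alpha-a_k^*)|\le\sqrt h+\lambda|\alpha-a_k^*|\le3h^{1/4}.
\]

\paragraph{Uniqueness}
For $k<n$, \eqref{eq:U}, \eqref{eq:strip} and the last display give
\[
 \Im S_k=\eps\alpha_{k,2}v_k'+O(h\ell)
 =\min\Bigl\{\frac{(\eps v_k')^2}\lambda,\ |\eps v_k'|\Bigr\}+O(h^{1/4}).
\]
The map $(\lambda,q)\mapsto\min\{q^2/\lambda,|q|\}$ is Lipschitz on $(0,\infty)\times\R$. So the minimum is bounded in $C^{1/2}(\R)$ as a function of $y$. It follows that $|(P_s\Im S_k)''|\le Cs^{-3/4}+Ch^{1/4}s^{-1}$.

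Summing in \eqref{eq:duhamel}, we obtain $|\Im(PU_n)''|\le C$ on the real axis. By \eqref{eq:strip}, this bound extends to the strip. The second $a_2$-derivative of \eqref{eq:split} is therefore at most $h^2(C\eps^2-M)$, which is negative if $\eps_0$ is small. The maximizer at step $n$ is thus unique and depends on $y$ only.

\paragraph{Completion of the induction}
By \eqref{eq:U} and \eqref{eq:strip},
\[
 \bigl|S_n-|\alpha_n|^2\bigr|\le C\eps\le\tfrac1{40}
\]
after decreasing $\eps_0$. Hence $|S_n|\le3$. The identity $v_{n+1}=Pv_n+hP\Re S_n$ now gives \eqref{eq:v-super}. Differentiating it gives
\[
 |v_{n+1}'-v_n'|\le|Pv_n'-v_n'|+C\sqrt h\le C\sqrt h\,\ell .
\]
Together with \eqref{eq:strip}, this proves \eqref{eq:v-reg}. \qed

\section{Proof of the weighted heat estimates}
\label{app:energy}

We prove Lemma~\ref{lem:energy}. By spatial mollification, we may assume that $g$ has bounded spatial derivatives. Put $\omega=\Lambda^{2q}e^{-2\phi}$. This weight decays exponentially, and admissibility gives
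\[
 |\nabla\omega|^2\le4(|\nabla\phi|+2)^2\omega^2\le20K^{-2}\,\partial_\tau\phi\;\omega^2 .
\]
Multiply the equation by $\omega v$ and integrate over $[0,T]\times\R^d$. The boundary term at $T$ is nonnegative. The cross term satisfies
\[
 \tfrac12|v||\nabla\omega||\nabla v|\le\tfrac14\omega|\nabla v|^2+5K^{-2}\omega\,\partial_\tau\phi\,|v|^2 .
\]
Since $K\ge4$, we obtain
\begin{equation}
\label{eq:energy}
 \iint\omega\Bigl(\tfrac12\partial_\tau\phi\,|v|^2+\tfrac14|\nabla v|^2\Bigr)\le\iint\omega\,g\cdot v .
\end{equation}
The right side is at most $\|g\|_{q-1}\|v\|_{q+1}$. By the definition of $\cB$,
\[
 K^2\|v\|_{q+1}^2\le\iint\omega\,\partial_\tau\phi\,|v|^2+K^2\|v\one_\cB\|_{q+1}^2 .
\]
Young's inequality now gives the second estimate of the lemma.

For the first, apply \eqref{eq:energy} to each $\partial_iv$, sum over $i$, and integrate by parts on the right. The right side becomes
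\[
 -\iint g\cdot\bigl(\omega\Delta v+\nabla\omega\cdot\nabla v\bigr)
 \le C_d\|g\|_q\Bigl(\|D^2v\|_q+\bigl\|\sqrt{\partial_\tau\phi}\,\nabla v\bigr\|_q\Bigr).
\]
The left side controls the squares of both norms in parentheses. Hence $\|D^2v\|_q\le C_d\|g\|_q$. \qed

\section*{Declaration of AI use}
This paper, including its proofs, was written by Claude, an AI system. It has not been independently refereed.

\end{document}
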